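# Thresholds for algorithmic no-cloning in deterministic-control quantum Turing machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a deterministic-control quantum Turing machine, a program that duplicates an $n$-qubit state is at most $O(n)$ bits shorter than the shortest program that prepares it. We ask whether this remains true if the machine may announce failure, and must turn $m$ copies into $M>m$ copies only with probability at least $p$, for a fixed rational $p>0$. It remains true for all states when $p>m/M$. When $p\le m/M$, it fails on pure states, and on the states of any fixed rational spectrum containing zero: the worst-case preparation complexity compatible with an $\ell$-bit cloner grows like the busy beaver function relative to the halting problem. For pure states we determine every $p$ at which such a jump occurs. For one qubit there are exactly $m$ values, namely $\binom mj/\binom Mj$ with $1\le j\le m$. Between them, the cloning complexity equals, up to a constant, the complexity of approximating the state by a list of fixed size. For two or more qubits there is a jump at every rational $p\le m/M$.

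## 1 Introduction

The no-cloning theorem [1] concerns sets of states. Any single state can be copied by a device built for it, so a statement about an individual state must measure how much the device knows. Kolmogorov complexity provides such a measure. The complexity of several copies of a state was studied by Berthiaume, van Dam and Laplante [2], Vitányi [3] and Gács [4]. Epstein [5] later bounded the algorithmic information that can be replicated.

Lemus, Faleiro, Mateus, Paunković and Souto [6] gave a particularly direct formulation, using the deterministic-control quantum Turing machine (dcq-TM) of [7]. Their complexity $\mathrm K(\rho)$ is the length of the shortest classical program that prepares $\rho$ to any requested precision. By their Theorem 5.7, every $n$-qubit state satisfies
$$
\mathrm K(\rho)\le \mathrm K(\rho\otimes\rho\mid\rho)+2n+2\log n+O(1), \tag{1}
$$
where the condition is one physical copy of $\rho$. Since $\mathrm K$ is unbounded even for one qubit, a cloner of a complex state must contain nearly all of its description.

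Cloning becomes easier if the device may announce that it has failed. Duan and Guo [8, 9] showed that a set of pure states has such a *heralded* cloner exactly when it is linearly independent. Chefles and Barnett [10] found the optimal probability of turning $m$ copies into $M$ for two equiprobable states, and unequal priors were treated in [11]. A heralded cloner still serves only boundedly many states, so one might expect (1) to persist. To our knowledge, this has not been examined.

A short example shows that the expectation is wrong. Let $|\psi_t\rangle=\cos(2^{-t})|0\rangle+\sin(2^{-t})|1\rangle$, where $t$ is the longest running time of a halting program of length at most $L$. This state determines $t$, so its complexity is at least $L-O(\log L)$. Now let $t_k$ be the longest such running time observed within $k$ steps, and apply the Duan–Guo cloner for the pair $\{|0\rangle,|\psi_{t_k}\rangle\}$. It succeeds with probability at least $1/2$, however close the two states are. Either $t_k=t$, or $\psi_t$ is within $2^{-k}$ of $|0\rangle$. Thus $O(\log L)$ bits suffice to clone $\psi_t$, to any precision, half of the time.

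This work determines where such collapses occur and how large they are. It draws on two earlier ideas. Durand, Shen and Vereshchagin [12, Theorem 3] proved that the complexity of a computable sequence is not computably bounded in terms of the length-conditional complexities of its prefixes (see also [13]). We adapt their method of diagonalizing while keeping few candidates alive. Pandey, Jiang, Combes and Caves [14] bounded by $g^{-2j}$ the probability of exactly amplifying, with gain $g$, a regular polygon of $j+1$ coherent states as it shrinks to a point. This is a bosonic counterpart of the negative half of Lemma 6.1 below. Our results require arbitrary configurations, and also require the limiting probability to be attained.

### 1.1 Overview of results

Fix integers $1\le m<M$ and a rational $p\in(0,1]$. Let $\mathrm K_p^{m\to M}(\rho)$ be the length of the shortest program that turns $m$ copies of $\rho$ into $M$ copies, to any requested precision, with heralded probability at least $p$. We say that one complexity is *far below* another if, in the worst case, the second is the relativized busy beaver function of the first (Definition 2.1).

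- **The threshold.** If $p>m/M$, every $n$-qubit state satisfies $\mathrm K(\rho)\le\mathrm K_p^{m\to M}(\rho)+mn+2\log n+O(1)$. If $p\le m/M$, then on the states of a fixed rational spectrum, $\mathrm K_p^{m\to M}$ equals $\mathrm K+O(1)$ when the rank is full and is far below $\mathrm K$ otherwise (Theorem 5.1).
- **One qubit.** For pure states, $\mathrm K_p^{m\to M}$ equals, up to a constant, the complexity of printing $r$ approximations of which at least one is correct. Here $r$ is the number of $j\in\{0,\dots,m\}$ with $\binom mj/\binom Mj\ge p$ (Theorem 6.3). These list complexities can take any nonincreasing sequence of values, up to an error of the order of the complexity of that sequence (Theorem 6.4).
- **Two or more qubits.** For pure states, $\mathrm K_p^{m\to M}$ is far below $\mathrm K_{p'}^{m\to M}$ whenever $p<p'$ and $p\le m/M$ (Theorem 6.5).
- **A dichotomy.** On the states of a fixed rational spectrum, any one of these complexities either bounds another up to a constant or is far below it. The outcome depends only on which sets of arbitrarily small diameter a single device can serve (Theorem 4.2).

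Section 2 recalls the model and Section 3 defines the tasks. Section 4 proves the dichotomy, which is applied in Sections 5 and 6. Section 7 discusses the results. Three lemmas on quantum operations are proved in the Appendix.

## 2 Preliminaries

### 2.1 Algorithmic complexity in the dcq-TM model

We write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, also for subnormalized operators. An *operation* is a completely positive map that does not increase the trace.

A dcq-TM has a classical tape and a quantum tape, and its control reads only the classical one. A halting run therefore applies a Clifford+$T$ circuit, with ancillas and discarded qubits, that is computable from the classical input and the number of input qubits. Such circuits are dense in the set of channels [15].

Fix the universal machine of [6]. The complexity $\mathrm K(\rho)$ is the least length of a program that, on every classical input $k\ge1$, outputs a state within $1/k$ of $\rho$. It is infinite if there is no such program. The conditional complexity $\mathrm K(\rho\mid\sigma)$ is defined in the same way, with $\sigma$ on the quantum tape.

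If a fixed algorithm computes a circuit from a string $w$ and the integer $k$, then by universality a program of length $|w|+O(1)$ applies, or prints, that circuit on input $k$. This program can be found effectively from $w$.

### 2.2 Computability on sets of states

Call a set *definable* if it is described by a first-order formula over the ordered real field with algebraic parameters. We use the Tarski–Seidenberg theorem in the following form [16]: emptiness of definable sets is decidable, and a nonempty definable set has a point with algebraic coordinates, which can be found effectively. Positivity, complete positivity and trace distance are all definable.

*Balls* are taken in trace distance, with algebraic centre and positive rational radius. An *orbit* is the set of all $n$-qubit states with a given rational spectrum. For example, the pure states form an orbit. Each orbit is compact and definable, and the unitary group acts on it transitively by isometries.

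Let $\mathrm{BB}'(\ell)$ be the largest integer printed by a program of length at most $\ell$ on an optimal machine with an oracle for the halting problem. It eventually exceeds every function computable with that oracle.

**Definition 2.1.** For two complexity measures $\mathrm K_1,\mathrm K_2$ on a set $X$, we say that $\mathrm K_1$ is *far below* $\mathrm K_2$, written $\mathrm K_1\ll\mathrm K_2$, if there is a constant $c$ such that, for all large $\ell$,
$$
\mathrm{BB}'(\ell-c)\ \le\ \sup\{\mathrm K_2(\rho):\rho\in X,\ \mathrm K_1(\rho)\le\ell\}\ \le\ \mathrm{BB}'(\ell+c).
$$

All prescribed success probabilities are rational. Unless stated otherwise, constants may depend on the tasks and on the orbit, but never on the state.

## 3 Definition of the tasks

### 3.1 Heralded cloning and list approximation

A task specifies a set of *answers* and the error $e(a,\rho)$ of an answer $a$ on an $n$-qubit state $\rho$. We use the word only for the following two kinds.

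**Definition 3.1** (Heralded cloning). An answer to $\mathsf C(m,M,p)$ is a circuit $a$ from $mn$ qubits to one flag qubit and $Mn$ further qubits. Let $T_a$ be the operation corresponding to the flag value $1$. The error is
$$
e(a,\rho)=\min_{p\le q\le1}D\big(T_a(\rho^{\otimes m}),\,q\rho^{\otimes M}\big).
$$

**Definition 3.2** (List approximation). An answer to $\mathsf L(r)$ is a list of $r$ circuits without input, preparing $n$-qubit states $\sigma_1,\dots,\sigma_r$. Its error is $\min_iD(\sigma_i,\rho)$.

A program $u$ is *total* for a task $F$ if on every input $k\ge1$ it produces an answer $a_{u,k}$. A cloning program produces its answer by applying it, and a list program by printing it. Put
$$
\mathrm K_F(\rho)=\inf\{|u|:\ u\text{ is total and } e_F(a_{u,k},\rho)\le1/k\text{ for all }k\}.
$$
We write $\mathrm K_p^{m\to M}$ for cloning and $\mathrm K^{(r)}$ for lists. These extend the quantities in (1):
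$$
\mathrm K^{(1)}(\rho)=\mathrm K(\rho)+O(1),\qquad \mathrm K_1^{m\to M}(\rho)=\mathrm K(\rho^{\otimes M}\mid\rho^{\otimes m})+O(1).
$$
For the second identity, one can always raise the flag, and at $p=1$ discarding the flag at most doubles the error. Preparing all the copies from scratch gives $\mathrm K_p^{m\to M}\le\mathrm K+O(1)$.

### 3.2 Feasible sets

A set $S$ of states is *$F$-feasible* if for every $\delta>0$ a single answer has error less than $\delta$ on all of $S$. Singletons and subsets of feasible sets are feasible.

**Property 3.1.** *A set $S$ is $\mathsf L(r)$-feasible if and only if $|S|\le r$. It is $\mathsf C(m,M,p)$-feasible if and only if some operation $T$ satisfies*
$$
T(\rho^{\otimes m})=q_\rho\,\rho^{\otimes M},\qquad q_\rho\ge p,\qquad\text{for all }\rho\in S. \tag{2}
$$

*Proof.* Lists of $r$ states form a compact set, as do operations. Take a limit point of answers whose errors tend to zero. The converse follows from the density of circuits. ∎

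In particular, feasibility is unitarily invariant, and it is a definable property of tuples of any fixed length.

**Lemma 3.2.** *Let $S$ be a $\mathsf C(m,M,p)$-feasible set of $n$-qubit states.*

1. *$S$ has at most $2^{mn}$ elements, and no two of them have the same support.*
2. *If $p>m/M$, distinct elements of $S$ are at distance at least $\delta$, where $\delta>0$ depends only on $m,M,p$.*

## 4 Comparing the complexity of two tasks

Let $X$ be an orbit or the set of all $n$-qubit states. For a total $F$-program $u$, define
$$
Z_{u,t}=\{\rho\in X:\ e_F(a_{u,k},\rho)\le1/k\text{ for all }k\le t\},\qquad Z_u=\bigcap_tZ_{u,t}.
$$
The sets $Z_{u,t}$ are compact, definable and decreasing in $t$. Their intersection $Z_u$ is the set of states that $u$ serves. It is $F$-feasible, and so has at most $2^{mn}$ or $r$ elements, according to the task.

**Lemma 4.1.** *Let $F,G$ be tasks. Given $n$, a total $F$-program $u$, a closed ball $B$ such that $Z_u\cap B$ is $G$-feasible, and an integer $k$, one can compute a $G$-answer with error less than $1/k$ on $Z_u\cap B$.*

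*Proof.* Search for an answer $a$ and an integer $t$ such that $e_G(a,\cdot)<1/k$ on $Z_{u,t}\cap B$. Each test is decidable. Some $a$ satisfies the strict inequality on $Z_u\cap B$, and by compactness it does so on $Z_{u,t}\cap B$ for large $t$. ∎

Call a set *separating* if it is $F$-feasible but not $G$-feasible.

**Theorem 4.2.** *Let $F,G$ be tasks and let $X$ be an orbit.*

1. *If, for some $\varepsilon>0$, no subset of $X$ of diameter at most $\varepsilon$ is separating, then $\mathrm K_G\le\mathrm K_F+O(1)$ on $X$.*
2. *Otherwise, $\mathrm K_F\ll\mathrm K_G$ on $X$.*

*Proof.* (1) Cover $X$ by finitely many closed balls of diameter at most $\varepsilon$. Let $u$ serve $\rho$, and let $B$ be one of these balls that contains $\rho$. Then $Z_u\cap B$ is $G$-feasible. Lemma 4.1 turns $u$ and the index of $B$ into a $G$-program for $\rho$.

(2) *Upper bound.* Let $u$ serve $\rho$, with $|u|\le\ell$. The number $|Z_u|$ costs $O(1)$ bits. A closed ball meets $Z_u$ exactly when it meets every $Z_{u,t}$, and the halting oracle decides this. With the oracle we can therefore find $|Z_u|$ pairwise disjoint closed balls that meet $Z_u$.

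Each ball contains exactly one point of $Z_u$. Lemma 4.1 gives a $G$-program for each point, and we print the largest of their lengths. Hence $\mathrm K_G(\rho)\le\mathrm{BB}'(\ell+O(1))$.

*Lower bound.* Since $F$-feasible sets have bounded size, there is an $s$ for which separating sets of size $s$ have arbitrarily small diameter. By unitary invariance, every nonempty relatively open $U\subseteq X$ contains one. If $U$ is definable, we can find one with algebraic coordinates, which we denote by $\mathrm{Sep}(U)$.

Let the oracle program $w$ print the integer $L$. By the limit lemma [17], we can compute from $w$ integers $L_1,L_2,\dots$ that are eventually equal to $L$. Consider the following algorithm.

> **Algorithm 1.** An $F$-program that avoids all short $G$-programs.
>
> **Input:** the string $w$.
>
> Set $U\leftarrow X$ and $S\leftarrow\mathrm{Sep}(U)$. No program is marked. For $t=1,2,\dots$:
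>
> 1. Find an $F$-answer $c_t$ with error less than $1/t$ on $S$, and emit it. Set $U\leftarrow U\cap\{e_F(c_t,\cdot)<1/t\}$.
> 2. Look for an unmarked $u$ with $|u|<L_t$, an integer $k\le t$ and a state $\sigma\in S$ such that, on input $k$ and within $t$ steps, $u$ produces a $G$-answer $a$ with $e_G(a,\sigma)>1/k$.
> 3. If there are any, take the first. Mark $u$, set $U\leftarrow U\cap\{e_G(a,\cdot)>1/k\}$, and then set $S\leftarrow\mathrm{Sep}(U)$.

The set $U$ stays open and definable, and it contains $S$ after every step. In step 3 the new $U$ is nonempty because it contains $\sigma$. Step 1 terminates because $S$ is $F$-feasible. Thus every stage is completed.

The $L_t$ are bounded, so only finitely many programs are marked, and $S$ reaches a final value $S^*$. Any $\rho\in S^*$ lies in all the successive sets $U$. The map $t\mapsto c_t$ is therefore an $F$-program for $\rho$, which gives $\mathrm K_F(\rho)\le|w|+O(1)$.

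Suppose that a total $G$-program $u$ with $|u|<L$ serves $\rho$. It is never marked, since marking would exclude $\rho$ from $U$. As $S^*$ is not $G$-feasible, there are $k$ and $\sigma\in S^*$ with $e_G(a_{u,k},\sigma)>1/k$. Step 2 then succeeds at every sufficiently late stage, which is impossible. Hence $\mathrm K_G(\rho)\ge L$. Choosing $w$ to attain $\mathrm{BB}'(\ell-c)$, for a suitable constant $c$, completes the proof. ∎

## 5 The no-cloning threshold

We use the following result of Chefles and Barnett [10, Eqs. (17) and (23)]. For two pure states with overlap $x=|\langle\psi|\psi'\rangle|<1$, and integers $1\le i\le i'$, there is an operation that turns $i$ copies of either state into $i'$ copies with probability exactly
$$
\frac{1-x^i}{1-x^{i'}}\ \ge\ \frac i{i'}. \tag{3}
$$
The inequality holds because the averages of the sequence $1,x,x^2,\dots$ decrease. Scaling the operation lowers the probability to exactly $i/i'$.

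**Theorem 5.1.**

1. *If $p>m/M$, then for all $n$ and every $n$-qubit state $\rho$,*
$$
\mathrm K(\rho)\le\mathrm K_p^{m\to M}(\rho)+mn+2\log n+O(1),
$$
*where the constant depends only on $m,M,p$.*
2. *On an orbit of full rank, $\mathrm K_p^{m\to M}=\mathrm K+O(1)$ for every $p>0$.*
3. *On any other orbit, $\mathrm K_p^{m\to M}\ll\mathrm K$ for every $p\le m/M$.*

*Proof.* (1) Let $X$ be the set of all $n$-qubit states, let $u$ serve $\rho$, and take a rational $\delta$ as in Lemma 3.2. Given $u$ and $n$, search for an integer $t$ and a list of $2^{mn}$ open balls of radius $\delta/3$ covering $Z_{u,t}$. The search succeeds by Lemma 3.2(1) and compactness.

If a ball in the list contains $\rho$, its closure contains no other point of $Z_u$. Lemma 4.1 with $G=\mathsf L(1)$ then prepares $\rho$. The description consists of a self-delimiting code for $n$, the $mn$-bit index of the ball, and $u$.

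(2) By Lemma 3.2(1), a feasible subset of the orbit has at most one element. Apply Theorem 4.2(1) with $G=\mathsf L(1)$.

(3) By Theorem 4.2(2), it suffices to find arbitrarily close pairs in the orbit that are feasible at $p=m/M$. Take a state in the orbit and an eigenvector $\psi$ with eigenvalue $\lambda>0$. Let $W$ be spanned by $\psi$ and a vector of the kernel. The state has the form
$$
\rho_\psi=\lambda|\psi\rangle\langle\psi|+(1-\lambda)\tau,
$$
with $\tau$ supported on $W^\perp$, the second term being absent if $\lambda=1$. Replacing $\psi$ by a nearby state $\psi'$ in $W$ gives a nearby point $\rho_{\psi'}$ of the orbit. We clone this pair as follows.

Measure on each input whether it lies in $W$, and let $i$ be the number that do. Add an independent $\mathrm{Bin}(M-m,\lambda)$ variable to obtain $i'\sim\mathrm{Bin}(M,\lambda)$. If $i'>0$, use (3) to turn the $i$ pure copies into $i'$ copies with probability exactly $i/i'$, failing if $i=0$. If $i'=0$, succeed with probability $m/M$. On success, put the $i'$ copies in uniformly random positions among $M$, and fill the others with fresh copies of $\tau$.

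Since $\mathbb E[i\mid i']=mi'/M$, the probability of success given $i'$ is $m/M$ for every $i'$. The unnormalized output is therefore $(m/M)\rho^{\otimes M}$ for both $\rho=\rho_\psi$ and $\rho=\rho_{\psi'}$. ∎

In particular, inequality (1) extends to heralded duplication if and only if $p>1/2$.

## 6 Cloning complexity below the threshold

In this section all states are pure. By Theorem 4.2, we need to know which small clusters of states can be cloned. Put
$$
p_j=\binom mj\Big/\binom Mj,\qquad\text{so that}\qquad 1=p_0>p_1=\frac mM>\dots>p_m>p_{m+1}=0.
$$

**Lemma 6.1.** *Let $1\le j\le m+1$ and $\kappa\ge0$. For orthonormal vectors $|0\rangle,|1\rangle,|2\rangle$, the last of which is not needed if $\kappa=0$, put*
$$
v(z)=|0\rangle+z|1\rangle+\kappa z^j|2\rangle,\qquad
\pi_j(\kappa)=\min\left\{p_{j-1},\ \frac{\binom mj+m\kappa^2}{\binom Mj+M\kappa^2}\right\}.
$$
*Let $p\ne\pi_j(\kappa)$. For all sufficiently small distinct $z_0,\dots,z_j\in\mathbb C$, the states proportional to $v(z_0),\dots,v(z_j)$ form a $\mathsf C(m,M,p)$-feasible set if and only if $p<\pi_j(\kappa)$.*

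For a qubit, the limiting probability is itself attained.

**Lemma 6.2.** *Let $1\le j\le m$. Every set of $j+1$ pure qubit states of sufficiently small diameter is $\mathsf C(m,M,p_j)$-feasible.*

### 6.1 One qubit

**Theorem 6.3.** *Let $1\le r\le m+1$ and $p_r<p\le p_{r-1}$. Every pure qubit state $\psi$ satisfies*
$$
\mathrm K_p^{m\to M}(\psi)=\mathrm K^{(r)}(\psi)+O(1).
$$
*Moreover, $\mathrm K^{(r+1)}\ll\mathrm K^{(r)}$ on pure qubit states, for every $r\ge1$.*

*Proof.* Let $S$ have sufficiently small diameter. If $2\le|S|=j+1\le r$, then $p\le p_j$, and Lemma 6.2 shows that $S$ is $\mathsf C(m,M,p)$-feasible. Singletons are always feasible.

If $|S|>r$, rotate one of its states to $|0\rangle$ and apply Lemma 6.1 to $r+1$ of its states. Since $\pi_r(0)=p_r<p$, the set is not feasible.

The tasks $\mathsf C(m,M,p)$ and $\mathsf L(r)$ thus have the same small feasible sets, and Theorem 4.2(1) applies in both directions. The last claim follows from Theorem 4.2(2), because any $r+1$ states separate $\mathsf L(r+1)$ from $\mathsf L(r)$. ∎

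For example, the cost of turning three copies into four is, up to a constant, as follows.

| Success probability | $(0,\frac14]$ | $(\frac14,\frac12]$ | $(\frac12,\frac34]$ | $(\frac34,1]$ |
|---|---|---|---|---|
| Complexity | $\mathrm K^{(4)}$ | $\mathrm K^{(3)}$ | $\mathrm K^{(2)}$ | $\mathrm K$ |

The heights of these steps can be prescribed. Write $C$ for the plain Kolmogorov complexity of a finite object.

**Theorem 6.4.** *Fix $s\ge1$. For all integers $\ell_1\ge\dots\ge\ell_s\ge0$ there is a pure qubit state $\psi$ such that, for $1\le r\le s$,*
$$
\ell_r\ \le\ \mathrm K^{(r)}(\psi)\ \le\ \ell_r+2C(\ell_1,\dots,\ell_s)+O(1).
$$
*The constant depends only on $s$.*

*Proof.* We maintain a nonempty open definable set $U$ of pure qubit states, initially all of them, and distinct algebraic states $\phi_0,\dots,\phi_s\in U$.

At stage $t$, look for an unmarked pair $(r,u)$ with $1\le r\le s$ and $|u|<\ell_r$, and for integers $k\le t$ and $0\le i\le r$, with the following property. On input $k$ and within $t$ steps, $u$ prints an $\mathsf L(r)$-answer $a$ with $e(a,\phi_i)>1/k$.

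If there are any, take the first and make a *move of type $r$*. Mark $(r,u)$, and intersect $U$ with $\{e(a,\cdot)>1/k\}$ and with the open ball of radius $1/t$ about $\phi_i$. The new $U$ contains $\phi_i$, so we can choose new distinct states $\phi_0,\dots,\phi_s$ in it.

There are finitely many moves. Let $\psi$ be the final $\phi_0$, which lies in all the successive sets $U$.

*Lower bound.* Suppose that an $\mathsf L(r)$-program $u$ with $|u|<\ell_r$ serves $\psi$. Then $(r,u)$ is never marked. However, $u$ cannot serve all the $r+1$ final states $\phi_0,\dots,\phi_r$, so a further move would occur.

*Upper bound.* There are fewer than $s2^{\ell_r}$ moves of type at least $r$. Supply their number, together with a self-delimiting description of $(\ell_1,\dots,\ell_s)$. On input $k$, run the construction to the end of a stage $t\ge2k$ by which all those moves have occurred. Print circuits that approximate the current $\phi_0,\dots,\phi_{r-1}$ within $1/(2k)$.

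If no further move occurs, then $\psi=\phi_0$. Otherwise the next move has type at most $r-1$, and it confines $\psi$ to within $1/(2k)$ of one of these $r$ states. In both cases the error is at most $1/k$. ∎

### 6.2 Two or more qubits

In dimension at least three, a cluster can bend out of a two-dimensional subspace. The bending changes its cloning probability continuously, which fills the gaps between the $p_j$.

**Theorem 6.5.** *Let $n\ge2$ and $0<p<p'\le1$. On pure $n$-qubit states:*

1. *if $p>m/M$, both $\mathrm K_p^{m\to M}$ and $\mathrm K_{p'}^{m\to M}$ equal $\mathrm K+O(1)$;*
2. *if $p\le m/M$, then $\mathrm K_p^{m\to M}\ll\mathrm K_{p'}^{m\to M}$.*

*Proof.* Part 1 follows from Theorem 5.1(1). For part 2, Theorem 4.2 requires arbitrarily small sets that are feasible at $p$ but not at $p'$. If $p=m/M$, close pairs have this property, by (3) and Lemma 3.2(2).

If $p<m/M$, choose $\pi$ strictly between $p$ and $\min\{p',m/M\}$ and different from every $p_j$. Then $p_j<\pi<p_{j-1}$ for some $2\le j\le m+1$. As $\kappa$ goes from $0$ to $\infty$, the fraction in Lemma 6.1 varies continuously from $p_j$ to $m/M$. Hence $\pi_j(\kappa)=\pi$ for some $\kappa$, and that lemma supplies the required sets. ∎

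## 7 Discussion

We have seen that the algorithmic no-cloning theorem needs more than a bound on the number of states that one device can copy. That bound holds for every $p>0$. It implies that fewer than $2^{\ell+mn+1}$ states of $n$ qubits have a cloner of length at most $\ell$, so cheap cloners remain rare. The statement about *every* state also needs the copied states to be uniformly separated, and this fails at $p=m/M$. As in [6], all these statements concern programs that work to arbitrary precision.

Below the threshold, a cloner can hold several close candidates without ever deciding between them. For a pure qubit, this is all that its program needs to know, and the success probability fixes the number of candidates. In higher dimensions the shape of the cluster matters as well.

Two questions remain open. For mixed states of deficient rank we have located the first threshold, but not the lower ones. Also, we do not know whether Lemma 6.2 holds without the restriction on the diameter, as it does for $j=1$ by (3).

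## References

[1] W. K. Wootters and W. H. Zurek. A single quantum cannot be cloned. *Nature* 299, 802 (1982).

[2] A. Berthiaume, W. van Dam and S. Laplante. Quantum Kolmogorov complexity. arXiv:quant-ph/0005018.

[3] P. Vitányi. Quantum Kolmogorov complexity based on classical descriptions. arXiv:quant-ph/0102108.

[4] P. Gács. Quantum algorithmic entropy. arXiv:quant-ph/0011046.

[5] S. Epstein. Algorithmic no-cloning theorem. arXiv:1808.04213.

[6] M. Lemus, R. Faleiro, P. Mateus, N. Paunković and A. Souto. Quantum Kolmogorov complexity and quantum correlations in deterministic-control quantum Turing machines. *Quantum* 8 (2024). arXiv:2305.14252.

[7] P. Mateus, A. Sernadas and A. Souto. Universality of quantum Turing machines with deterministic control. *J. Logic Comput.* 27, 1 (2017).

[8] L.-M. Duan and G.-C. Guo. A probabilistic cloning machine for replicating two non-orthogonal states. *Phys. Lett. A* 243, 261 (1998).

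[9] L.-M. Duan and G.-C. Guo. Probabilistic cloning and identification of linearly independent quantum states. *Phys. Rev. Lett.* 80, 4999 (1998).

[10] A. Chefles and S. M. Barnett. Quantum state separation, unambiguous discrimination and exact cloning. arXiv:quant-ph/9808018.

[11] V. Yerokhin, A. Shehu, E. Feldman, E. Bagan and J. A. Bergou. Probabilistically perfect cloning of two pure states: a geometric approach. arXiv:1505.06979.

[12] B. Durand, A. Shen and N. Vereshchagin. Descriptive complexity of computable sequences. *Theoret. Comput. Sci.* 271, 47 (2002).

[13] N. Vereshchagin. Descriptive complexity of computable sequences revisited. arXiv:1902.01279.

[14] S. Pandey, Z. Jiang, J. Combes and C. M. Caves. Quantum limits on probabilistic amplifiers. arXiv:1304.3901.

[15] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

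[16] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] R. I. Soare. *Turing Computability*. Springer, 2016.

## 8 Appendix

### 8.1 Proof of Lemma 3.2

Let $T$ satisfy (2).

(1) Take finitely many distinct states $\rho_1,\rho_2,\dots$ in $S$, ordered so that their success probabilities satisfy $q_1\le q_2\le\cdots$. We claim that the support of $\rho_i^{\otimes m}$ is not contained in the sum of the supports of the earlier $\rho_l^{\otimes m}$. Both assertions follow from this.

If the claim fails, then $\rho_i^{\otimes m}\le c\sum_{l<i}\rho_l^{\otimes m}$ for some $c$. Apply $T$ a total of $t$ times, each time to $m$ of the available copies, and divide by $q_i^t$. With $N=m+t(M-m)$ we obtain
$$
\rho_i^{\otimes N}\le c\sum_{l<i}(q_l/q_i)^t\rho_l^{\otimes N}\le c\sum_{l<i}\rho_l^{\otimes N}.
$$
Tomography gives tests whose acceptance probability tends to one on $\rho_i^{\otimes N}$ and to zero on each earlier $\rho_l^{\otimes N}$. This contradicts the inequality for large $t$.

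(2) We use the fidelity version of the separation bound in [10]. Let $\rho\ne\rho'$ in $S$ have success probabilities $q,q'$ and root fidelity $f=\|\sqrt\rho\sqrt{\rho'}\|_1<1$. Complete $T$ to a channel by adding an orthogonal failure state. Fidelity is multiplicative and cannot decrease under channels [15], so
$$
f^m\le\sqrt{qq'}\,f^M+\sqrt{(1-q)(1-q')}\le1-\sqrt{qq'}\,(1-f^M)\le1-p(1-f^M).
$$
Thus $(1-f^m)/(1-f^M)\ge p$. The left side tends to $m/M<p$ as $f\to1$, so $f\le1-\delta$ for some $\delta(m,M,p)>0$. Finally, $D(\rho,\rho')\ge1-f\ge\delta$. ∎

### 8.2 Proof of Lemma 6.1

Expand $v(z)^{\otimes m}=\sum_k\alpha_kz^k$ and $v(z)^{\otimes M}=\sum_k\beta_kz^k$. Since $\langle v(w)|v(z)\rangle=1+\bar wz+\kappa^2(\bar wz)^j$, the $\alpha_k$ are mutually orthogonal, and $\|\alpha_k\|^2$ is the coefficient of $x^k$ in $(1+x+\kappa^2x^j)^m$. The same holds for the $\beta_k$, with exponent $M$. As $j\le M$, the vectors $\beta_0,\dots,\beta_j$ are nonzero, and
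$$
\pi:=\pi_j(\kappa)=\min_{0\le k\le j}\frac{\|\alpha_k\|^2}{\|\beta_k\|^2}.
$$

*Case $p<\pi$.* Here $\alpha_0,\dots,\alpha_j$ are nonzero. As the $z_i$ tend to zero, the divided differences of $v(z)^{\otimes m}$ and $v(z)^{\otimes M}$ at $z_0,\dots,z_k$ tend to $\alpha_k$ and $\beta_k$.

For small $z_i$, the assignment $v(z_i)^{\otimes m}\mapsto v(z_i)^{\otimes M}$ therefore defines a linear map $A$ on the span, and $\|A\|^2\to1/\pi$. Extend $A$ by zero on the orthogonal complement. Then $\sqrt pA$ is a contraction. Used as a Kraus operator, it clones the $i$th state with probability $p\|v(z_i)\|^{2(M-m)}\ge p$.

*Case $p>\pi$.* Suppose that there is a sequence of feasible configurations with all $z_i\to0$. Dilate each operation to a contraction $V$, using an environment of fixed finite dimension. The outputs are pure, so
$$
Vv(z_i)^{\otimes m}=v(z_i)^{\otimes M}\otimes\eta_i,\qquad \|\eta_i\|^2\,\|v(z_i)\|^{2(M-m)}\ge p.
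$$
Because $\langle\beta_0|v(z)^{\otimes M}\rangle=1$, the vector polynomial $\eta(z)=(\langle\beta_0|\otimes I)Vv(z)^{\otimes m}$ satisfies $\eta(z_i)=\eta_i$. Hence
$$
Vv(z)^{\otimes m}-v(z)^{\otimes M}\otimes\eta(z)
$$
is divisible by $\prod_i(z-z_i)$.

Pass to a subsequence along which $V$ converges. The degrees are bounded, so the limiting polynomial is divisible by $z^{j+1}$, and in the limit $\|\eta(0)\|^2\ge p$. Compare the coefficients of $z^k$ for $k\le j$. The vector $V\alpha_k$ is the sum of $\beta_k\otimes\eta(0)$ and terms whose first factors are $\beta_l$ with $l<k$. Orthogonality gives $\|\alpha_k\|^2\ge p\|\beta_k\|^2$. Thus $p\le\pi$, a contradiction. ∎

### 8.3 Proof of Lemma 6.2

Since
$$
\binom mj\Big/\binom Mj=\prod_{i=m}^{M-1}\frac{i+1-j}{i+1},
$$
we can add one copy at a time. It therefore suffices to treat $M=m+1$. Put $s=M-j\ge1$, $p=s/M$ and $b_k=\binom Mk$, with $b_k=0$ outside $0\le k\le M$. Implied constants below depend only on $m$ and $j$.

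*Choice of coordinates.* Let the states be $\psi_0,\dots,\psi_j$. Choose the unit vector $|0\rangle$ to maximize $\prod_i|\langle0|\psi_i\rangle|$. This maximum tends to one as the diameter tends to zero. Hence $\psi_i$ is proportional to $v(z_i)=|0\rangle+z_i|1\rangle$, with all $z_i$ small. Stationarity under replacing $|0\rangle$ by the normalization of $|0\rangle+w|1\rangle$ gives $\sum_iz_i=0$. Write
$$
\prod_{i=0}^j(z-z_i)=z^{j+1}-\sum_{l=1}^{j+1}g_lz^{j+1-l},\qquad \gamma^2=\sum_l|g_l|^2,
$$
and put $g_l=0$ for $l>j+1$. Then $g_1=0$, and $\gamma$ tends to zero with the diameter.

*The cloner.* For positive constants $\lambda_l$ to be chosen below, let
$$
h(z)=1-\sum_{l=1}^{j+1}\lambda_l\bar g_lz^l.
$$
We will show that
$$
v(z_i)^{\otimes m}\longmapsto\sqrt p\,h(z_i)\,v(z_i)^{\otimes M} \tag{4}
$$
extends to a contraction. Its success probability on $\psi_i$ is $p|h(z_i)|^2(1+|z_i|^2)$. Since $g_1=0$, we have $h(z_i)=1+O(\gamma|z_i|^2)$, so this probability is at least $p$ when the diameter is small.

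For arbitrary $c_0,\dots,c_j\in\mathbb C$, put
$$
\mu_k=\sum_ic_iz_i^k,\qquad \nu_k=\sum_ic_ih(z_i)z_i^k=\mu_k-\sum_l\lambda_l\bar g_l\mu_{k+l}.
$$
The squared norms of $\sum_ic_iv(z_i)^{\otimes m}$ and of its image under (4) are $\sum_k\binom mk|\mu_k|^2$ and $p\sum_kb_k|\nu_k|^2$. As $M\binom mk=(M-k)b_k$, it remains to prove that
$$
Q:=\sum_{k=0}^Mb_k\big((M-k)|\mu_k|^2-s|\nu_k|^2\big)\ge0.
$$

*Expansion of $Q$.* Define
$$
x=\mu_j,\qquad y_l=\mu_{j-l}\ \ (1\le l\le j),\qquad w_l=\bar g_lx\ \ (1\le l\le j+1),
$$
and let $R^2=\sum_l|y_l|^2+\sum_l|w_l|^2$. Note that $\gamma|x|\le R$.

For $k>j$ we have the recurrence $\mu_k=\sum_{l=1}^{j+1}g_l\mu_{k-l}$. By induction over the bounded range of indices that we use, $\mu_k=O(R)$ for every $k\ne j$, and $\mu_{j+l}=g_lx+O(\gamma R)$ for $l\ge1$. It follows that
$$
\nu_{j-l}=y_l-\lambda_lw_l+O(\gamma R),\qquad \nu_{j+l}=g_lx+O(\gamma R),
$$
$$
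\nu_j=x\Big(1-\sum_l\lambda_l|g_l|^2\Big)+O(\gamma^2R).
$$
Using $\gamma|x|\le R$ again, the last equation gives $|\nu_j|^2=|x|^2-2\sum_l\lambda_l|w_l|^2+O(\gamma R^2)$. The terms $|x|^2$ cancel in $Q$, because $M-j=s$. We obtain $Q=\sum_{l=1}^{j+1}Q_l+O(\gamma R^2)$, where
$$
Q_l=b_{j-l}\big((s+l)|y_l|^2-s|y_l-\lambda_lw_l|^2\big)+\big(2sb_j\lambda_l-l\,b_{j+l}\big)|w_l|^2,
$$
and the first term is absent for $l=j+1$.

*Positivity.* Choose $\lambda_{j+1}$ large enough that $Q_{j+1}$ is a positive multiple of $|w_{j+1}|^2$. For $l\le j$, take $\lambda_l=l\,b_j/((s+l)b_{j-l})$. Completing the square gives
$$
Q_l=l\,b_{j-l}\Big|y_l+\frac{s\lambda_l}{l}w_l\Big|^2+l\left(\frac{s\,b_j^2}{(s+l)\,b_{j-l}}-b_{j+l}\right)|w_l|^2.
$$
The last bracket is positive. Indeed, $b_{j+l}=0$ if $l>s$, and otherwise
$$
\frac{b_{j-l}\,b_{j+l}}{b_j^2}=\prod_{i=0}^{l-1}\frac{j-i}{j+l-i}\cdot\frac{s-i}{s+l-i}<\frac s{s+l}.
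$$
Each $Q_l$ is therefore positive definite in its variables, with coefficients depending only on $m$ and $j$. Hence $Q\ge(c-O(\gamma))R^2$ for some $c>0$, and this is nonnegative when the diameter is sufficiently small. ∎
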